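# Online Learning with Kernels at the Model Order of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the storage of online kernel methods depend on the feature space or the feature distribution, however simple the function being learned may be. We give a one-pass method whose storage is governed by that function. For convex Lipschitz losses, its iterates converge almost surely to the regularized risk minimizer at rate $t^{-1/2}$, up to a logarithm. On every problem, they use no more kernels than the shortest expansion, with polynomially bounded weights, whose error is smaller by a fixed factor. If the loss is smooth or satisfies a margin condition, the entire state of the learner is within a constant factor of the size of that expansion, plus a number of terms independent of $t$. In particular, a sparse optimum is learned exactly with a bounded number of $O(\log t)$-bit words. We prove a matching memory lower bound for sparse optima. We also show that parsimonious online learning with kernels (POLK), in its exactly convergent regime, can need a linearly growing dictionary for an optimum made of one kernel. The results concern memory and samples: our decoding step is an exhaustive search.

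## 1. Introduction

A function in a reproducing kernel Hilbert space (RKHS) can be fitted to a data stream by stochastic gradient descent, but each example adds a term to its kernel expansion (Kivinen et al., 2004). The number of terms, called the model order, must therefore be controlled. Koppel et al. (2016) do this with POLK, which prunes the expansion after every step. Their main results offer a choice. With diminishing step sizes, the iterates converge almost surely, but the model order has no guarantee. With a constant step size, the model order is finite, but the iterates are only guaranteed to approach a neighborhood of the optimum.

This paper obtains exact convergence together with the smallest model order that the individual problem allows, up to a constant factor in the accuracy. We do so by (i) running a gradient sequence that is never stored in full, and (ii) recovering a short approximation of it from a few random measurements.

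Formally, we observe independent copies $(x_t,y_t)$ of a pair $(x,y)$, with $x$ in a compact set $\mathcal X\subset\mathbb R^p$. Given a convex loss $\ell$ and an RKHS $\mathcal H$ with kernel $\kappa$ and norm $\|\cdot\|$, we seek

$$f^*=\arg\min_{f\in\mathcal H}R(f),\qquad R(f)=\mathbb E\,\ell(f(x),y)+\frac\lambda2\|f\|^2. \tag{1}$$

### 1.1 Context

Two difficulties stand between a simple $f^*$ and a small learner.

1. Stochastic gradients point in all the directions supplied by the data, even at $f^*$. A method that represents each step accurately must represent this noise.
2. Short kernel expansions form a nonconvex set, and kernels at nearby points are almost parallel. Projection onto that set can increase the distance to $f^*$ and undo the progress of many steps.

Existing dictionary methods avoid the second difficulty by paying for the first. For POLK with step size $\eta$ and pruning tolerance $\epsilon$, later work gives model order bounds such as $O((\eta/\epsilon)^p)$ (Bedi et al., 2019; Koppel et al., 2019). The latter survey concludes that exact convergence calls for unbounded memory.

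Sharper bounds use the spectrum of the kernel. They are known for approximate linear dependence tests (Engel et al., 2004; Li and Liao, 2023), online leverage-score sampling (Calandriello et al., 2017), and batch Nyström methods (Rudi et al., 2015; Della Vecchia et al., 2022). These bounds measure a subspace that approximates the features. They do not measure the number of kernels needed by $f^*$.

Sketching does exploit sparsity of the solution. Steinhardt and Duchi (2015) use it for sparse linear regression. Tai et al. (2018) use it for linear classifiers, with a sketch that grows polynomially in the inverse accuracy. Gribonval et al. (2017) decode hypotheses from a fixed sketch of the data, for a prescribed model class. We know of no earlier method for (1) whose memory follows the best kernel approximation of $f^*$ as the error tends to zero.

### 1.2 Contributions

Section 3 develops *sketched online learning with kernels* (SOLK), and Section 4 establishes the following.

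- Under the assumptions of Koppel et al. (2016), SOLK converges almost surely with an explicit rate, and its output has the optimal model order described above (Theorems 1 and 2).
- For smooth losses, and for the hinge loss under a margin condition, the working memory is of the same order, up to an additive number of terms independent of the accuracy. The sparsity need not be known.
- For sparse optima, the number of bits is optimal up to an absolute constant (Theorem 3).
- No method that keeps every gradient step within POLK's tolerances has these guarantees, whatever its pruning rule (Theorem 4).

Several ingredients are borrowed. Solving on a subspace and recovering a better point from the gradient is the batch technique of Zhang et al. (2013) and Lacotte et al. (2019). Our Lemma 1 is a stochastic version that also covers nonsmooth losses. Alternating error reduction with coarsening comes from adaptive wavelet methods (Cohen et al., 2001). The probes are those of Alon et al. (1999), seeded along an expander walk as in Bellare et al. (1993). Reducing measurements modulo the current error scale is familiar from estimation with side information (Mayekar et al., 2021).

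The new step is to coarsen a gradient iterate that is never held in memory. The sketch used for this also detects when more kernels are needed.

## 2. Statistical Optimization and Sparse Approximation in an RKHS

### 2.1 Supervised Kernel Learning

Write $\phi(x)=\kappa(x,\cdot)$, and let $\ell'$ be the right derivative of $\ell$ in its first argument. Suppose that $\kappa(x,x)\le X^2$ and that $\ell$ is $C$-Lipschitz. Replacing $\kappa$ by $\kappa/X^2$ and $\ell(z,y)$ by $\frac{\lambda}{C^2X^2}\ell(\frac{CX^2}{\lambda}z,y)$ reduces (1) to the case

$$X=C=\lambda=1,$$

which we assume throughout. Errors are thus measured in units of $CX/\lambda$, and weights in units of $C/\lambda$.

For target accuracy $\delta$, the method takes a number $\beta\ge1$ for which one of two conditions holds.

**(S)** Each $\ell'(\cdot,y)$ is $\beta$-Lipschitz.

**(A)** For all $f\in\mathcal H$, $\ \mathbb E|\ell'(f(x),y)-\ell'(f^*(x),y)|\le\beta(\|f-f^*\|+\delta)$.

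Condition (A) always holds with $\beta=2/\delta$. We call a problem *regular* if (S) or (A) holds with $\beta$ independent of $\delta$.

**Example 1 (Classification).** Let $\sigma(z)=1/(1+e^{-z})$. The logistic loss $\log(1+e^z)-yz$, with $y\in\{0,1\}$, has derivative $\sigma(z)-y$ and is regular for every distribution. The hinge loss is regular whenever $\mathbb P(|yf^*(x)-1|\le u)=O(u)$ in the original units, because its derivative changes only when a prediction crosses the margin.

### 2.2 Model Order and Memory

For $W\ge1$, define

$$N_W(\alpha)=\min\Big\{s\ge1:\ \Big\|f^*-\sum_{i=1}^sw_i\phi(z_i)\Big\|\le\alpha\ \text{ for some }z_i\in\mathcal X,\ \sum_i|w_i|\le W\Big\}. \tag{2}$$

This is the model order needed by someone who knows $f^*$ and chooses the centers freely. The cap $W$ allows storage in finite precision, and we will let it tend to infinity.

We call $f^*$ *doubling* if there is a constant $A$ with $N_W(\alpha/2)\le AN_W(\alpha)$ for all $\alpha$ and all large $W$. Every finite expansion is doubling. So is every $f^*$ for which $N_W(\alpha)$ is comparable, uniformly in $W$, to a power of $1/\alpha$ or of $\log(1/\alpha)$.

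*Memory* means the number of bits carried from one example to the next, as is usual for streaming algorithms. Arithmetic within a step is exact. Objects that do not depend on the data or on random choices are part of the program.

Let $\mathcal Z(\theta)$ be a smallest subset of $\mathcal X$ such that every $\phi(x)$ is within $\theta$ of $\phi(z)$ for some $z\in\mathcal Z(\theta)$. Its size is the covering number $\operatorname{Cov}(\theta)$.

## 3. Algorithm Development

Fix an accuracy $\delta=2^{-K}$ with integer $K\ge1$, a cap $W\ge1$, and an integer $B\ge1$. Set

$$c=2^{-8},\quad\gamma=2^{-27},\quad\tau=\frac{\gamma}{20\beta},\quad\theta=\min\Big\{\frac{c\delta}W,\tau\Big\},\quad\nu=(c\delta)^3,\quad\bar s=(c\delta)^{-2}.$$

The constants are not optimized. The basic task is to halve the error: given $\rho=2^{-k}\ge\delta$ and an *anchor* $g$ with $\|g-f^*\|\le2\rho$, find a short expansion within $\rho$ of $f^*$.

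### 3.1 Anchored Functional Stochastic Gradient Descent

A *round* begins by choosing a base dictionary of at most $r$ points.

- Under (A), use all of $\mathcal Z(\tau)$, and put $r=\operatorname{Cov}(\tau)$.
- Under (S), put $J=\lceil\ln(200/\tau)\rceil$ and $r=\lceil3J/\tau\rceil=O(\beta\log2\beta)$. Read $r$ examples and replace each feature $x$ by its nearest point $\bar x\in\mathcal Z(\tau)$ in the kernel metric.

For regular problems, $r$ does not depend on $\delta$. Under (S), it does not depend on $p$ either.

Let $U$ be the span of the base kernels, $P$ the orthogonal projection onto $U$, and $Q=I-P$. The round reads $n=1/(\gamma\rho^2)$ further examples. Starting from $u_0=\hat u_0=0$, define

$$v_{i-1}=\hat u_{i-1}+Qg,\qquad a_i=\ell'(v_{i-1}(x_i),y_i),\qquad u_i=-\frac1i\sum_{l\le i}a_l\phi(x_l). \tag{3}$$

Thus $u_i$ is functional gradient descent with step size $1/i$, except that the loss derivative is evaluated at $v_{i-1}$.

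We do not store $u_i$. We store only an approximation $\hat u_i$ of $Pu_i$. Let $o_1,\dots,o_{r_0}$ be the Gram–Schmidt basis of $U$, and let $\zeta=\gamma\rho^2/4$. For each $l$, a counter accumulates the numbers $-a_io_l(x_i)$, each rounded to the nearest multiple of $\zeta/r_0$. The counters divided by $i$ are the coordinates of $\hat u_i$. Hence

$$\|\hat u_i-Pu_i\|\le\zeta. \tag{4}$$

Lemma 1 shows that $u_n$ is usually within $c\rho$ of $f^*$. It remains to extract a short approximation of this unstored function.

### 3.2 Model Order Control via Sketching

**Codebook.** Let $\mathcal G_s$ consist of the expansions with at most $s$ terms, centers in $\mathcal Z(\theta)$, weights in $\nu\mathbb Z$, and $\sum_i|w_i|\le W$. One term occupies

$$b=\big\lceil\log_2\big(\operatorname{Cov}(\theta)(2W/\nu+1)\big)\big\rceil$$

bits. Thus $|\mathcal G_s|\le2^{sb}$ and $b\ge K$. If $\phi$ is Hölder continuous and $W,\beta$ are at most polynomial in $1/\delta$, then $b=O(p\log(1/\delta))$ as $\delta\to0$.

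**Probes.** Let $e_1,\dots,e_D$ be an orthonormal basis of $V=\operatorname{span}\phi(\mathcal Z(\theta))$, and let $\Pi$ be the orthogonal projection onto $V$. Since $D\le2^b$, we can identify the indices with distinct elements of the field $\mathbb F_{2^b}$.

A *seed* is a polynomial of degree at most three over this field. It defines the probe $\psi=\sum_i\xi_ie_i$, where the sign $\xi_i$ is given by the first bit of the polynomial's value at $i$. For a uniform seed, the signs are uniform and four-wise independent.

Identify the $2^{4b}$ seeds with the vertices of the 8-regular expander recalled in Appendix A. We generate $m$ probes by a random walk from a uniform vertex. Storing the walk takes at most $4b+3m$ bits.

**Decoding.** Write $|z|_\circ$ for the distance from $z\in\mathbb R$ to $128\rho\mathbb Z$. Algorithm 1 records for each probe an 11-bit number $q_j$ with

$$|q_j-\langle\psi_j,u_n\rangle|_\circ\le\rho/16, \tag{5}$$

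where $u_n$ belongs to the round in which that probe is used. Probe $j$ *objects* to $h$ if $|q_j-\langle\psi_j,h\rangle|_\circ>\rho/4$. A codeword $h$ is *accepted* if $\|h-g\|\le3\rho$ and at most $m/8$ probes object to it.

> **Algorithm 1: Trial$(g,\rho,s)$**
>
> 1. Put $m_0=\lceil1400(sb/B+1)\rceil$ and $m=Bm_0$. Draw $m$ probes and split them into $B$ consecutive groups of size $m_0$.
> 2. For each group, run one round (3) on fresh examples.
>    - For each probe in the group, accumulate modulo $128n\rho$ the numbers $-a_i\psi_j(x_i)$, each rounded to the nearest multiple of $\rho/16$.
>    - At the end of the round, divide each total by $n$ and round to the nearest multiple of $\rho/16$. Keep the result modulo $128\rho$ as $q_j$. Erase the counters and the base dictionary.
> 3. Return an accepted $h\in\mathcal G_s$ with the fewest terms. If there is none, reject.

Each of the two roundings contributes at most $\rho/32$, which gives (5). The probes never influence the gradients within a trial.

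> **Algorithm 2: SOLK$(\delta,W,B)$**
>
> 1. Initialize $g=0$ and $s=1$.
> 2. For $k=1,\dots,K$, run Trial$(g,2^{-k},s)$ until it returns a function, and make that function the new $g$. After each rejection, double $s$. If $s>\bar s$, go to step 3.
> 3. Return $g$.

On an infinite stream, we run Algorithm 2 in successive *stages* $K=1,2,\dots$, with $\delta=2^{-K}$, $W=2^K$ and $B=B_K$. We keep $\beta$ fixed for a regular problem, and otherwise use (A) with $\beta=2/\delta$. The predictor $f_t$ after $t$ examples is the output of the last completed stage, and $\delta_t$ is that stage's target accuracy.

## 4. Convergence Analysis

We first bound the error, model order and memory of SOLK, and then turn to lower bounds. Assumptions 1–3 are stated in Appendix A and are no stronger than those used by Koppel et al. (2016).

### 4.1 Iterate Convergence

Let $M_t$ be the model order of $f_t$, and $S_t$ the memory at time $t$. Let $r_t$ and $b_t$ be the values of $r$ and $b$ in the stage in progress. Our benchmark is

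$$N_t=N_{1/\delta_t}(\delta_t/512).$$

**Theorem 1.** *Under Assumptions 1–3, with either schedule below, almost surely for all sufficiently large $t$,*

$$\|f_t-f^*\|\le\delta_t\qquad\text{and}\qquad M_t\le N_t.$$

*(i) If $B_K=K$, then*

$$\delta_t=O\Big(\frac{\log t}{\sqrt t}\Big),\qquad S_t=O\big((N_t+r_t)b_t\big).$$

*(ii) If $B_K=\lceil15000\ln(K+1)\rceil$, then*

$$\delta_t=O\Big(\sqrt{\frac{\log t\,\log\log t}{t}}\Big),\qquad S_t=O\Big(\Big(\frac{N_t\log t}{\log\log t}+r_t\Big)b_t\Big).$$

*The implied constants are absolute. If $f^*$ is doubling, both error bounds improve by a factor $\sqrt{\log t}$, with constants depending on $A$.*

**Proof.** See Appendix B. ∎

For doubling $f^*$, schedule (ii) gives the rate $\sqrt{\log\log t/t}$. Uncompressed gradient descent does no better: for a linear loss and step size $1/t$ it computes a sample mean, which obeys the law of the iterated logarithm.

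For regular problems, $r_t$ is constant. Schedule (i) then learns in a constant multiple of the space taken by $N_t+r$ terms.

**Corollary 1.** *Suppose the problem is regular, $\phi$ is Hölder continuous, and $f^*$ is a combination of $s^*\ge1$ kernels with unknown number, centers and weights. With schedule (i), almost surely for all large $t$,*

$$\|f_t-f^*\|=O\big(\sqrt{\log t/t}\big),\qquad M_t\le s^*,\qquad S_t=O\big((s^*+r)\,p\log t\big).$$

Indeed, $f^*$ is doubling, and $N_t\le s^*$ once the cap exceeds its total weight. No separation between the centers is required.

The next result replaces the constant step-size guarantee of POLK by a finite-sample one.

**Theorem 2.** *Let Assumptions 1–3 hold, together with (S) or (A), and put*

$$\Lambda=\max_{1\le k\le K}\log_2\frac{4N_W(c2^{-k})}{N_W(2^{1-k})}\le2K+18.$$

*With probability at least $1-57Ke^{-B/5000}$, Algorithm 2:*

1. *returns $g$ with $\|g-f^*\|\le\delta$ and model order at most $N=N_W(\delta/256)$;*
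2. *uses $O\big(b\,[N(1+K/B)+r]+B\big)$ bits throughout;*
3. *reads $O\big(\Lambda B(\delta^{-2}+Kr)\big)$ examples, where the term $Kr$ is absent under (A).*

*The implied constants are absolute.*

**Proof.** See Appendix B. ∎

**Remark 1 (The factor 256).** The loss in accuracy can be made arbitrarily small. Given $\alpha\ge\delta$, return instead the shortest codeword within $\alpha+2\delta$ of $g$. By Proposition 1, it has at most $N_W(\alpha)$ terms and error at most $\alpha+3\delta$.

### 4.2 Limits of Model Order Control

By definition (2), no expansion of total weight at most $W$ and error at most $\delta/256$ is shorter than the output in Theorem 2. For sparse optima, the memory bound also cannot be improved by using another representation.

**Theorem 3.** *Take $\mathcal X=[0,1]^p$, $\kappa(x,x')=e^{-\|x-x'\|_2^2/2}$ and the logistic loss. Consider a learner whose output is determined by an $S$-bit state and by randomness independent of the data. Suppose it has error at most $\delta$ with probability at least $1/2$ whenever $f^*$ has $s$ terms of total weight at most one. Then, for any number of examples,*

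$$S\ge sp\log_2(1/\delta)-O_{s,p}(1).$$

**Proof.** See Appendix C. ∎

Here (S) holds with $\beta=1$. Theorem 2 with $W=1$ and $B=K$ therefore matches this bound within an absolute constant as $\delta\to0$.

Finally, a sharper analysis of POLK could not give these results. Its iterates are finite expansions satisfying $f_0=0$ and

$$\big\|f_{t+1}-(1-\eta_t)f_t+\eta_t\ell'(f_t(x_t),y_t)\phi(x_t)\big\|\le\epsilon_t. \tag{6}$$

**Theorem 4.** *Take $\mathcal X=[0,1]$, $\kappa(x,x')=e^{-|x-x'|}$ and the logistic loss. There is a distribution with $f^*=\phi(0)/8$ for which the following holds. Let $(f_t)$ be any sequence of expansions, with model orders $M_t$, satisfying $f_0=0$ and (6) for deterministic $0<\epsilon_t\le\eta_t\le1$. Suppose that $\eta/2\le\eta_i\le\eta$ and $\epsilon_i\le\epsilon$ for $t\le i<t+n$, where*

$$1\le n\le\min\Big\{\frac1{2\eta},\frac{\eta}{5000\epsilon}\Big\}.$$

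*Then $M_t+M_{t+n}>n/40$ with probability at least $1-e^{-n/800}$. In particular, $\eta_t=1/(t+2)$ and $\epsilon_t=\eta_t^2$ give $\limsup_tM_t/t>0$ almost surely.*

**Proof.** See Appendix D. ∎

This last schedule satisfies the hypotheses of Theorem 1 of Koppel et al. (2016). On the same problem, SOLK eventually outputs one kernel and uses $O(\log t)$ bits.

**Table 1.** Comparison of guarantees.

| | POLK, $\eta_t=1/(t+2)$, $\epsilon_t=\eta_t^2$ | POLK, constant $\eta$, $\epsilon=\eta^{3/2}$ | SOLK, schedule (i) |
|---|---|---|---|
| Error, almost surely | tends to zero | limit inferior $O(\sqrt\eta)$ | $O(\log t/\sqrt t)$ |
| Model order bound | none | covering number at scale $\sqrt\eta$ | $N_t$ |
| Model order reached in Theorem 4 | $\Omega(t)$ | $\Omega(\eta^{-1/2})$ | eventually $1$ |

## 5. Discussion

For regular problems, a streaming learner needs about as much space as a short expansion of the answer, and it gives up only logarithmic factors in the number of examples. Three limitations remain.

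First, the decoder searches up to $2^{sb}$ codewords, and evaluating a probe takes time polynomial in $\operatorname{Cov}(\theta)$. For Hölder kernels this is polynomial in $1/\delta$ when $s$ and $p$ are fixed, but we claim no advantage in running time. Lemma 2(a) certifies every accepted codeword, so a heuristic search can be substituted without risking the accuracy of what it accepts.

Second, without regularity the output still has optimal model order, but $r$ is a covering number at a scale proportional to $\delta$. The working memory is then of the same kind as the bound for POLK. We do not know whether this is necessary.

Third, we do not know whether the memory of schedule (i) and the rate of schedule (ii) can be attained together.

## Appendix A. Technical Assumptions and Auxiliary Results

We use the normalization of Section 2.1.

**Assumption 1.** The set $\mathcal X$ is compact, and $\kappa$ is continuous with $\kappa(x,x)\le1$.

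**Assumption 2.** The loss is measurable, $\mathbb E|\ell(0,y)|<\infty$, and each $\ell(\cdot,y)$ is convex and 1-Lipschitz.

**Assumption 3.** With probability one, $\ell(\cdot,y)$ is differentiable at $f^*(x)$.

Koppel et al. (2016) assume differentiability everywhere, and use continuity of $\kappa$ to prove their Theorem 3.

Put $G(f)=\mathbb E[\ell'(f(x),y)\phi(x)]$. By dominated convergence, the derivative of $R$ at $f^*$ in direction $h$ is $\langle G(f^*)+f^*,h\rangle$. Hence

$$f^*=-G(f^*). \tag{7}$$

Conversely, any solution of $f=-G(f)$ equals $f^*$, by strong convexity.

We use two published results.

**(T1)** For every $q$, the Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ is 8-regular, and the nontrivial eigenvalues of its walk matrix have modulus at most $5\sqrt2/8<0.9$ (Hoory et al., 2006, Theorem 8.2).

**(T2)** Let $(Y_j)$ be a stationary Markov chain whose transition operator has $L^2$ norm at most $\mu<1$ on mean-zero functions. For any functions $F_1,\dots,F_m$ with values in $[0,1]$,

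$$\mathbb P\Big(\Big|\sum_j\big(F_j(Y_j)-\mathbb EF_j(Y_j)\big)\Big|>u\Big)\le2\exp\Big(-\frac{1-\mu}{1+\mu}\cdot\frac{2u^2}m\Big)$$

(Fan et al., 2018, Theorem 2.1).

**Proposition 1.** *We have $\|f^*\|\le1$, $\|f^*-\Pi f^*\|\le\theta$ and $N_W(\alpha)\le\lceil\alpha^{-2}\rceil$. For $\alpha\ge c\delta$, some codeword with at most $N_W(\alpha)$ terms is within $\alpha+2c\delta$ of $f^*$.*

**Proof.** The first two claims follow from (7), since $|\ell'|\le1$ and $\|(I-\Pi)\phi(x)\|\le\theta$.

The third is Maurey's sampling argument. An average of $s$ independent copies of $-\ell'(f^*(x),y)\phi(x)$ has total weight at most one and mean squared error at most $1/s$.

For the last claim, take an optimal expansion in (2). It has at most $\bar s$ terms. Move its centers to $\mathcal Z(\theta)$ and round its weights toward zero. This changes it by at most $W\theta+\bar s\nu\le2c\delta$. ∎

The next estimate is a standard type of Nyström bound (see Rudi et al., 2015). We include a proof based on the expected-residual recursion of Chen et al. (2025).

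**Proposition 2.** *For the random base dictionary, with probability at least $199/200$,*

$$\mathbb E_x[(Qh)(x)^2]\le4\tau\|h\|^2\quad\text{for all }h\in\mathcal H. \tag{8}$$

**Proof.** Let $\Sigma=\mathbb E[\phi(\bar x)\otimes\phi(\bar x)]$, which has finite rank and trace at most one. Let $Q_i$ project onto the orthogonal complement of the first $i$ base kernels, and put $A_i=\Sigma^{1/2}Q_i\Sigma^{1/2}$.

The vector $v=Q_i\phi(\bar x_{i+1})$ has norm at most one, so $Q_{i+1}\preceq Q_i-v\otimes v$. Therefore

$$0\preceq A_{i+1}\preceq A_i,\qquad\mathbb E[A_{i+1}\mid Q_i]\preceq A_i-A_i^2.$$

If $e$ is a unit eigenvector of $A_{i+1}$ with eigenvalue $a$, Jensen's inequality gives $a^J\le\langle e,A_ie\rangle^J\le\langle e,A_i^Je\rangle$. Multiplying by $a$ and summing gives $\operatorname{tr}A_{i+1}^{J+1}\le\operatorname{tr}(A_i^JA_{i+1})$. Thus $z_i=\mathbb E\operatorname{tr}A_i^{J+1}$ satisfies

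$$z_{i+1}\le z_i-\mathbb E\operatorname{tr}A_i^{J+2}\le z_i-z_i^{1+1/J}.$$

The last step uses Hölder's inequality and $\operatorname{tr}A_i\le1$.

It follows that $z_{i+1}^{1/J}\le z_i^{1/J}(1-z_i^{1/J}/J)$. So $z_i^{-1/J}$ grows by at least $1/J$ per step while $z_i>0$, and $z_r\le(J/r)^J$. By Markov's inequality,

$$\mathbb P(\|A_r\|>\tau)\le\tau^{-1}\Big(\frac J{r\tau}\Big)^J\le\tau^{-1}3^{-J}\le\frac1{200}.$$

Finally, $\|Q\Sigma Q\|=\|A_r\|$ and $|(Qh)(x)|\le|(Qh)(\bar x)|+\tau\|h\|$. When $\|A_r\|\le\tau$, the left side of (8) is therefore at most $(2\tau+2\tau^2)\|h\|^2\le4\tau\|h\|^2$. ∎

**Lemma 1 (Anchored descent).** *If $\|g-f^*\|\le2\rho$, a round satisfies $\|u_n-f^*\|\le c\rho$ with probability at least $0.99$.*

**Proof.** Condition on the base dictionary, and under (S) assume (8). Take any $u\in\mathcal H$ and $v=\hat u+Qg$ with $\|\hat u-Pu\|\le\zeta$. With $d=\|u-f^*\|$, we claim that

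$$\langle u-f^*,G(v)-G(f^*)\rangle\ge-\gamma(d^2+\rho^2). \tag{9}$$

Put $\Delta=\ell'(v(x),y)-\ell'(f^*(x),y)$ and $h=u-g$. Then $|\Delta|\le2$ and $\|h\|\le d+2\rho$. Since

$$u-f^*=(v-f^*)+Qh+(Pu-\hat u),$$

the left side of (9) is at least $T-2\zeta$, where

$$T=\mathbb E\big[\Delta\cdot(v-f^*)(x)+\Delta\cdot(Qh)(x)\big].$$

Under (A), the first summand is nonnegative because $\ell'$ is monotone. Also $|(Qh)(x)|=|\langle h,Q\phi(x)\rangle|\le\tau\|h\|$, and

$$\|v-f^*\|\le\zeta+\|P(u-f^*)\|+\|Q(g-f^*)\|\le d+3\rho.$$

As $\delta\le\rho$, we obtain

$$T\ge-\tau\beta(d+2\rho)(d+4\rho)\ge-10\tau\beta(d^2+\rho^2).$$

Under (S), the first summand is at least $\Delta^2/\beta$. Completing the square and using (8),

$$T\ge-\frac\beta4\mathbb E[(Qh)(x)^2]\ge-5\tau\beta(d^2+\rho^2).$$

In both cases $T\ge-\frac\gamma2(d^2+\rho^2)$. Since $2\zeta=\gamma\rho^2/2$, this proves (9).

Now (3) gives

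$$i(u_i-f^*)=(i-1)(u_{i-1}-f^*)-\big(a_i\phi(x_i)+f^*\big).$$

The last bracket has norm at most 2 and, by (7), conditional mean $G(v_{i-1})-G(f^*)$. Let $E_i=\mathbb E\|u_i-f^*\|^2$. Squaring and using (4), (9) and $\gamma\le1/4$,

$$i^2E_i\le(i-1)\big(i-\tfrac12\big)E_{i-1}+2\gamma(i-1)\rho^2+4.$$

We show by induction that $E_i\le8/i+2\gamma\rho^2$. This holds for $i=1$. For $i\ge2$, the induction hypothesis bounds the right side by

$$8i+2\gamma\rho^2(i-1)\big(i+\tfrac12\big)\le8i+2\gamma\rho^2i^2.$$

Thus $E_n\le10\gamma\rho^2$. Markov's inequality bounds the failure probability by $10\gamma/c^2<1/200$. Proposition 2 adds at most $1/200$. ∎

**Lemma 2 (Decoding).** *If $\|g-f^*\|\le2\rho$, then with probability at least $1-3e^{-B/5000}$ a trial has both of these properties:*

*(a) every accepted codeword is within $\rho$ of $f^*$;*

*(b) if $s\ge N_W(c\rho)$, some codeword with at most $N_W(c\rho)$ terms is accepted.*

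**Proof.** Call a round *good* if $\|u_n-f^*\|\le c\rho$. The rounds are independent given $g$. By Lemma 1 and Hoeffding's inequality, at least $0.98B$ of them are good, except with probability $e^{-B/5000}$.

Condition on all the examples of the trial, and suppose this event holds. The walk is independent of these examples. For fixed $h$, whether probe $j$ objects is now a fixed function of the $j$th seed.

Consider a probe used in a good round. Put $Z=\langle\psi_j,u_n-h\rangle$ and $\omega=\|\Pi(u_n-h)\|$. Four-wise independence gives $\mathbb EZ^2=\omega^2$ and $\mathbb EZ^4\le3\omega^4$.

*Distant codewords.* Suppose that $\|h-g\|\le3\rho$ and $\|h-f^*\|>\rho$. Since $h\in V$ and $\|f^*-\Pi f^*\|\le c\rho$,

$$(1-2c)\rho\le\omega\le(5+c)\rho.$$

The Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\big(\omega/3<|Z|\le64\rho\big)\ge\frac13\Big(\frac89\Big)^2-\Big(\frac{5+c}{64}\Big)^2>\frac14.$$

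On this event $|Z|_\circ=|Z|>5\rho/16$, so the probe objects by (5). The expected number of objections is at least $0.245m$, which exceeds $m/8+m/12$.

*A close codeword.* If $s\ge N_W(c\rho)$, Proposition 1 supplies $h\in\mathcal G_s$ with at most $N_W(c\rho)$ terms and $\|h-f^*\|\le3c\rho$. Then $\|h-g\|\le3\rho$ and $\omega\le4c\rho=\rho/64$.

An objection requires $|Z|>3\rho/16$, which has probability at most $1/144$. Allowing for bad rounds, the expected number of objections is at most $(1/144+1/50)m$, which is less than $m/8-m/12$.

By (T1) and (T2), the number of objections to a fixed $h$ deviates from its mean by more than $m/12$ with probability at most $2e^{-m/1368}\le2e^{-sb-B}$. A union bound over $\mathcal G_s$ gives probability at most $2e^{-B}$. Outside this event, (a) and (b) hold. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** The bound on $\Lambda$ follows from Proposition 1. Since $\log_2\bar s=2K+16$, Algorithm 2 makes at most $3K+16\le19K$ trials. Apply Lemma 2 conditionally on the past of each trial. With probability at least $1-57Ke^{-B/5000}$, its conclusions hold in every trial whose anchor is within $2\rho$ of $f^*$. We work on this event.

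*Accuracy and model order.* The first anchor is valid because $\|f^*\|\le1$, and property (a) makes each later anchor valid. By (b), a rejection at accuracy $\rho$ implies $s<N_W(c\rho)\le\bar s$. Since $s$ and $\bar s$ are powers of two, $s$ never exceeds $\bar s$. All $K$ levels are therefore completed, and the final error is at most $\delta$.

If the final $s$ is less than $N$, the output has fewer than $N$ terms. Otherwise it has at most $N$ terms, by (b).

*Examples.* Let $s_k$ be the value of $s$ at the end of level $k$, with $s_0=1$. The rejection criterion and the monotonicity of $N_W$ give $s_k<2N_W(c2^{-k})$. The anchor of level $k$ shows that $s_{k-1}\ge N_W(2^{1-k})$. Hence level $k$ makes

$$1+\log_2(s_k/s_{k-1})\le\Lambda$$

trials. Each reads $B4^k/\gamma$ examples, plus $Br$ under (S). Summing over $k$ gives the claim.

*Memory.* Throughout, $s<2N$. The state consists of the following items.

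| Item | Bits |
|---|---|
| Anchor | $sb$ |
| Walk and the numbers $q_j$ | $O(b+m)=O(sb+B)$ |
| The $m_0$ active probe counters, each with $2048n$ values | $O(m_0K)=O(sbK/B+K)$ |
| Base dictionary | $O(rb)$ |
| The $r_0\le r$ base counters, each with $O(nr_0/\zeta)$ values | $O(rb)$ |
| Loop indices | $O(K+\log m+\log r)$ |

We used $K\le b$ and $r_0\le\operatorname{Cov}(\tau)\le\operatorname{Cov}(\theta)\le2^b$. Adding the rows proves the bound. ∎

**Proof of Theorem 1.** Under either schedule, $\sum_KKe^{-B_K/5000}<\infty$. By the Borel–Cantelli lemma, almost surely all but finitely many stages satisfy the conclusions of Theorem 2. Every stage terminates, whether or not it succeeds.

Let $t$ be large and let $K$ be the last completed stage, so that $\delta_t=2^{-K}$. The function $N_W(\alpha)$ is nonincreasing in both arguments. Hence the values of $N$ in stages $K$ and $K+1$ are both at most $N_t$. This gives the claims on error and model order.

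The memory holds $f_t$ and the state of stage $K+1$. Since $b$ is nondecreasing over stages and $B_{K+1}=O(b_t)$,

$$S_t=O\big(b_t[N_t(1+K/B_{K+1})+r_t]\big).$$

Stage $K$ reads at least $4^K$ examples, so $K\le\log_4t$. Both memory bounds follow.

Let $\bar\Lambda$ be the largest value of $\Lambda$ in stages up to $K+1$, and sum the sample bounds of these stages. The finitely many unsuccessful stages contribute a fixed amount. Under (S), $r$ is fixed, so the terms $Kr$ are eventually negligible. Thus, for large $t$,

$$t=O(\bar\Lambda B_{K+1}4^K),\qquad\text{that is,}\qquad\delta_t^2=O(\bar\Lambda B_{K+1}/t).$$

In general $\bar\Lambda=O(K)=O(\log t)$. If $f^*$ is doubling, then $\Lambda\le2+9\log_2A$ in all large stages, and the earlier stages are again negligible. Substituting the two schedules gives the stated rates. ∎

## Appendix C. Proof of Theorem 3

For distinct points $\mathbf z=(z_1,\dots,z_s)$ in the open cube, put $F_{\mathbf z}=\frac1{4s}\sum_i\phi(z_i)$. Let $x$ be uniform on these points, with

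$$\mathbb P(y=1\mid x=z_i)=\sigma(F_{\mathbf z}(z_i))+\tfrac14.$$

This is a probability because $\sigma(1/4)+1/4<1$. Then $G(F_{\mathbf z})=-F_{\mathbf z}$, so $f^*=F_{\mathbf z}$.

The map $\mathbf z\mapsto F_{\mathbf z}$ is continuously differentiable into $\mathcal H$. Suppose its derivative vanishes in the direction $(\alpha_1,\dots,\alpha_s)$. Then

$$\sum_i\langle\alpha_i,x-z_i\rangle\,e^{-\|z_i\|_2^2/2}\,e^{\langle z_i,x\rangle}=0$$

on the cube, and hence on $\mathbb R^p$ by analyticity. Exponentials with distinct exponents are linearly independent over the polynomials, so every $\alpha_i=0$.

The derivative is therefore injective. Consequently, on a small cube in $\mathbb R^{sp}$, we have $\|F_{\mathbf z}-F_{\mathbf z'}\|\ge c_1\|\mathbf z-\mathbf z'\|_2$ for some $c_1>0$. A grid in that cube gives $H\ge(c_2/\delta)^{sp}$ problems whose optima are more than $2\delta$ apart, where $c_2>0$ depends only on $s$ and $p$.

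Fix the learner's randomness. It then has at most $2^S$ possible outputs, each within $\delta$ of at most one of these optima. Its success probabilities over the $H$ problems thus sum to at most $2^S$. Averaging over the randomness gives $H/2\le2^S$. ∎

## Appendix D. Proof of Theorem 4

With probability $1/2$, let $x=0$ and $\mathbb P(y=1\mid x)=\sigma(1/8)+1/4$. Otherwise, let $x$ be uniform on $(0,1)$ and $\mathbb P(y=1\mid x)=\sigma(e^{-x}/8)$. Then $G(\phi(0)/8)=-\phi(0)/8$, which identifies $f^*$.

By (6) and $\epsilon_i\le\eta_i\le1$, induction gives $\|f_i\|\le2$. Hence $a_i=\ell'(f_i(x_i),y_i)$ satisfies $|a_i|\ge\sigma(-2)>1/9$. Unrolling (6) over the window gives

$$f_{t+n}=\pi f_t-\sum_{i=t}^{t+n-1}\pi_i\eta_ia_i\phi(x_i)+e, \tag{10}$$

where $\pi$ is a scalar, $\pi_i\ge1-n\eta\ge1/2$, and $\|e\|\le n\epsilon$.

Divide $(0,1)$ into $n$ equal open cells. Call a cell *isolated* if it contains exactly one feature from the window and that feature lies in its middle third. The expected number of isolated cells is

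$$\frac n6\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac{n}{6\sqrt e}\ge\frac n{10}.$$

Changing one feature changes this count by at most two. By the bounded differences inequality, there are at least $n/20$ isolated cells with probability at least $1-e^{-n/800}$.

On this event, suppose that $M_t+M_{t+n}\le n/40$. Then at least $n/40$ isolated cells contain no center of $f_t$ or $f_{t+n}$. On each such cell, place a symmetric tent function of height one, with the sign of the corresponding $a_i$. Let $h$ be the sum of these tents.

The RKHS of this kernel is $H^1[0,1]$, with

$$\|h\|^2=\frac12\Big(h(0)^2+h(1)^2+\int_0^1(h^2+h'^2)\Big).$$

Since $|h|\le1$, $|h'|\le2n$ and $h(0)=h(1)=0$, we have $\|h\|\le2n$. Moreover, $h$ vanishes at all centers of $f_t$ and $f_{t+n}$, so it is orthogonal to both. Taking the inner product of (10) with $h$ gives

$$\frac n{40}\cdot\frac12\cdot\frac\eta2\cdot\frac19\cdot\frac23\le\sum_i\pi_i\eta_ia_ih(x_i)=\langle h,e\rangle\le2n^2\epsilon.$$

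Thus $n\ge\eta/(4320\epsilon)$, contradicting the hypothesis.

For the last assertion, take $\eta=1/(t+2)$, $\epsilon=\eta^2$ and $n=\lfloor(t+2)/5000\rfloor$. The failure probabilities are summable in $t$, so the Borel–Cantelli lemma applies. ∎
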